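# Adapters in the NTK Regime Need $2KN$ Parameters to Avoid Spurious Local Minima and $\Theta(n\sqrt{KN})$ to Avoid Flat Saddles

Claude

*Autonomous unpublished manuscript*

## Abstract

In the neural tangent kernel (NTK) regime with $N$ data points and $K$ outputs, low-rank adaptation (LoRA) of an $n\times n$ matrix is known to have no spurious local minima once it has $\Theta(n\sqrt{KN})$ trainable parameters and the loss is randomly perturbed. We determine how far this count can be lowered by an arbitrary smooth adapter that must work on every dataset without perturbation. For $KN\le n^2$, the necessary and sufficient number of parameters is: (i) exactly $\min\{2KN,n^2\}$ to eliminate spurious local minima; (ii) $\Theta(n+KN)$ to eliminate spurious second-order stationary points; (iii) $\Theta(n\sqrt{KN})$ to give every spurious stationary point negative curvature comparable to the full gradient. The adapter in (iii) also has the generalization guarantee of LoRA, up to a constant factor.

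## 1. Introduction

Parameter-efficient fine-tuning adapts a pre-trained matrix $W_0\in\mathbb R^{m\times n}$ by training a short vector $\theta\in\mathbb R^p$. The fine-tuned weights are
$$W_0+\varphi(\theta),$$
where the map $\varphi$, which we call the *adapter*, is designed before the task is known. The most common choice is LoRA (Hu et al., 2022), for which $\varphi(\mathbf u,\mathbf v)=\mathbf u\mathbf v^\top$ has rank at most $r$ and $p=(m+n)r$.

Jang, Lee and Ryu (2024) analyzed LoRA in the NTK regime with $N$ data points and $K$ outputs. If $r(r+1)/2>KN$, then for almost every small perturbation of the loss, all second-order stationary points (SOSPs) are global minimizers, and these points generalize well. This guarantee costs about $(m+n)\sqrt{2KN}$ parameters. They asked for lower bounds on the rank, and they hypothesized that smaller ranks slow training by creating flat regions.

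However, rank matters mainly because it controls the number of trainable parameters, and a lower bound on rank says nothing about other adapters. We therefore ask how many parameters any smooth adapter needs for a guarantee of this kind.

**Contribution.** Write $M=KN$ and $D=mn$. For $m=n$ and $M\le D$, our results are as follows.

| Property required on every instance | Least number of parameters |
|---|---|
| No spurious local minima (Theorem 3.1) | exactly $\min\{2M,D\}$ |
| No spurious SOSPs (Theorem 4.1) | $\Theta(n+M)$ |
| Constant escape rate from saddles (Theorem 5.1) | $\Theta(n\sqrt M)$ |

The lower bounds hold for all $C^2$ adapters, already for least squares with orthonormal Jacobians. The upper bounds hold for all Jacobians and all smooth convex losses, with no perturbation. In particular, an explicit weight-tied LoRA with $m+n+2M-2$ parameters has no spurious SOSPs.

Thus the product $n\sqrt M$ can be lowered to the sum $n+M$, but only at the price of flat saddles. If flat saddles are to be excluded, the parameter count of Jang et al. has the optimal order among all adapters.

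### 1.1 Prior works

**Landscape of LoRA.** The closest work is Jang et al. (2024). Kim et al. (2025) and B. Zhang et al. (2026) obtain guarantees at smaller ranks under restricted curvature assumptions and the existence of a low-rank minimizer. Ouyang et al. (2025) and McRae and Zhang (2026) find sharp thresholds of this type. Nguyen-Chi et al. (2026) bound the rank of minimizers without linearization. All of these works fix the parametrization $\mathbf u\mathbf v^\top$.

**Matrix factorization and other parametrizations.** The square-root rank threshold comes from the analysis of Burer–Monteiro factorizations (Boumal et al., 2016). For those factorizations it is essentially tight (Waldspurger and Waters, 2020), and it fails without genericity (Bhojanapalli et al., 2018; O'Carroll et al., 2022). Like R. Y. Zhang et al. (2018), we construct bad instances by choosing the point first and the data second. Levin et al. (2025) characterize when a given parametrization preserves optimality conditions for all costs. We restrict the costs to convex functions of $M$ measurements and minimize over parametrizations.

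**Adapters with frozen random weights.** Aghajanyan et al. (2021) fine-tune in a random linear subspace. NOLA (Koohpayegani et al., 2024) confines each LoRA factor to a random subspace. One of our constructions is NOLA with Gaussian bases, and our contribution there is to prove its optimality.

**Tools from other areas.** The eigenvalue condition in Lemma 4.3 is a quantitative form of the index condition for open mappings in control theory (Agrachev and Sachkov, 2004, Chapter 20). The use of distinct degrees in Theorem 3.1 follows the subspace-evasive varieties of Dvir and Lovett (2012). Matrix spaces like those in Lemma 4.5 are known from rank-metric codes (Roth, 1991) and quantum tomography (Chen et al., 2013). Inequality (6) is of the type behind the counterexample of Hastings (2009); see Aubrun et al. (2011) and Collins (2018).

### 1.2 Organization

Section 2 defines the setting. Sections 3, 4 and 5 establish the three rows of the table. Section 6 gives the generalization guarantee. The appendices contain the deferred proofs.

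## 2. Problem setting and preliminaries

**Matrix notation.** We write $\|\cdot\|_*$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ for the nuclear, Frobenius and operator norms, and $\mathcal R(\cdot)$ for the range. The $j$-th largest singular value is $\sigma_j$. The $j$-th *smallest* eigenvalue of a symmetric matrix is $\mu_j$, with $\mu_j=+\infty$ if $j$ exceeds the size of the matrix.

**Fine-tuning loss.** In the NTK regime, the empirical risk of an update $\delta\in\mathbb R^{m\times n}$ is
$$\hat L(\delta)=\frac1N\sum_{i=1}^N\ell\big(f_{W_0}(X_i)+\langle \mathbf G(X_i),\delta\rangle,\;Y_i\big).$$
Here $\mathbf G(X_i)$ consists of $K$ Jacobians $\mathbf G^{(j)}(X_i)\in\mathbb R^{m\times n}$, and $\ell$ is convex, non-negative and $C^2$ in its first argument. An *instance* is any choice of the Jacobians, pre-trained outputs, labels and loss. Thus
$$\hat L=h\circ\mathcal A,\qquad \mathcal A\colon\mathbb R^{m\times n}\to\mathbb R^M\ \text{linear},\qquad h\ \text{convex and } C^2 .$$
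We assume $1\le M\le D$ throughout. Block-diagonal Jacobians cover the case of several layers.

Our lower bounds use only *orthonormal instances*
$$\hat L(\delta)=\tfrac12\|\Pi(\delta-\delta^\star)\|_F^2, \tag{1}$$
where $\Pi$ is an orthogonal projection of rank $M$. These arise from a multiple of the squared loss when the $M$ Jacobians are orthonormal.

**Adapters.** An *adapter with $p$ parameters* is a $C^2$ map $\varphi\colon\mathbb R^p\to\mathbb R^{m\times n}$. It may depend on $m,n,M$, but not on the instance. At a point $\theta$, let $J$ be the derivative of $\varphi$, and let $H_g$ be the Hessian of $\langle g,\varphi(\cdot)\rangle$. With $g=\nabla\hat L(\varphi(\theta))\in\mathcal R(\mathcal A^\top)$,
$$\nabla(\hat L\circ\varphi)=J^\top g,\qquad \nabla^2(\hat L\circ\varphi)=(\mathcal AJ)^\top\nabla^2h\,(\mathcal AJ)+H_g. \tag{2}$$

We call $\varphi$ *quadratic* if its entries are quadratic forms. Then $H_g$ does not depend on $\theta$, and $\langle g,\varphi(\theta)\rangle=\frac12\theta^\top H_g\theta$. It is *bilinear* if moreover $\theta=(x,y)$ and $\langle g,\varphi(x,y)\rangle=x^\top B_gy$. In that case the nonzero eigenvalues of $H_g$ are plus and minus the nonzero singular values of $B_g$. LoRA is bilinear with $B_g=g\otimes I_r$.

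We will sometimes construct an adapter for a larger space and discard the extra coordinates. This amounts to padding the Jacobians with zeros, so it preserves all guarantees below.

**Spurious points.** An SOSP is a stationary point with positive semi-definite Hessian. Every local minimum is an SOSP. A stationary point $\theta$ of $\hat L\circ\varphi$ is *spurious* if $\varphi(\theta)$ does not minimize the full fine-tuning loss $\hat L$, that is, if $g\ne0$.

**Escape rate.** The time that gradient methods need to leave a saddle depends on its negative curvature (Jin et al., 2017). We say that $\varphi$ has *escape rate* $\gamma>0$ if, on every instance, every spurious stationary point satisfies
$$\mu_1\big(\nabla^2(\hat L\circ\varphi)(\theta)\big)\le-\gamma\,\|\nabla\hat L(\varphi(\theta))\|_{\rm op}.$$
We use the operator norm because it is dual to the nuclear norm, the regularizer that weight decay induces in LoRA. Rescaling $\theta$ changes $\gamma$, so we compare *normalized* adapters, those with
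$$\|\varphi''(\theta)[w,w']\|_F\le\|w\|\,\|w'\|\qquad\text{for all }\theta,w,w'.$$
A bilinear adapter is normalized if $\|\varphi(x,y)\|_F\le\|x\|\|y\|$. In particular, LoRA is normalized.

**Order of quantifiers.** We fix one adapter and require a guarantee on every instance. This is stronger than a guarantee that holds almost surely for each fixed instance, and our lower bounds are for the stronger requirement. Under the weaker one, a random linear subspace of dimension $M$ already reaches the minimum of $\hat L$, although the norm of the update may be much larger than necessary.

## 3. $2KN$ parameters eliminate spurious local minima

In this section, we find the exact cost of excluding spurious local minima. Once $D\ge 2M$, it does not depend on the size of the model.

**Theorem 3.1.** *There is an adapter with $p$ parameters that has no spurious local minimum on any instance if and only if $p\ge\min\{2M,D\}$. In that case, the adapter can be chosen so that $\hat L\circ\varphi$ takes every value of $\hat L$.*

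The lower bound must handle degenerate Hessians. For this we use the following lemma, which rests on a classical property of functions whose Hessian has constant rank (Hartman and Nirenberg, 1959). Appendix A gives a direct proof.

**Lemma 3.2.** *Let $q$ be $C^2$ near $0\in\mathbb R^\rho$, with $q(0)=0$, $\nabla q(0)=0$, and $\operatorname{rank}\nabla^2q(w)\le\operatorname{rank}\nabla^2q(0)$ near $0$. Let $\Pi_-$ project onto the negative eigenspace of $\nabla^2q(0)$. Then there is $\kappa>0$ such that $q(w)+\kappa\|\Pi_-w\|^2\ge0$ near $0$.*

*Proof of Theorem 3.1.* **Sufficiency.** Extra parameters can be ignored, and the identity map handles $p=D$. So assume $p=2M<D$. Let $d=\lceil D/2\rceil$, and define $\varphi\colon\mathbb C^M\to\mathbb C^d\cong\mathbb R^{2d}$ by
$$\varphi_j(z)=\big(z_1+jz_2+\dots+j^{M-1}z_M\big)^j,\qquad j=1,\dots,d.$$
Each coordinate of $\mathcal A$ is the real part of a complex linear functional. Enlarging the complex span of these functionals if necessary, we can write $\hat L=\tilde h\circ A$, where $A\in\mathbb C^{M\times d}$ has rank $M$ and $\tilde h$ is convex.

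We claim that $A\circ\varphi$ is proper. Otherwise there is a sequence along which $\|z\|\to\infty$, $z/\|z\|\to\zeta$, and $A\varphi(z)$ stays bounded. The nonzero polynomial $P(t)=\sum_i\zeta_it^{i-1}$ has at most $M-1$ roots. Hence the row space of $A$ contains a vector $c\neq0$ with $c_j=0$ whenever $P(j)=0$. If $k$ is the largest index with $c_k\ne0$, then
$$\|z\|^{-k}\sum_jc_j\varphi_j(z)\longrightarrow c_kP(k)^k\ne0 .$$
This contradicts boundedness and proves the claim.

A proper holomorphic map $\mathbb C^M\to\mathbb C^M$ is open and surjective (Rudin, 1980, Section 15.1). By openness, $A\circ\varphi$ sends a local minimum of $\hat L\circ\varphi$ to a local minimum of $\tilde h$, which is global by convexity. Surjectivity gives the last assertion of the theorem.

**Necessity.** Let $p<\min\{2M,D\}$, and choose $\theta_0$ at which $J$ has its maximal rank $\rho\le p$. Use orthonormal coordinates adapted to $\mathcal R(J)\oplus\mathcal R(J)^\perp$. By the constant rank theorem, $\varphi$ maps an open neighborhood $U$ of $\theta_0$ onto a graph
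$$\{(w,\psi(w)):w\in W\},$$
where $W\subset\mathbb R^\rho$ is open and $\psi\colon W\to\mathbb R^{D-\rho}$ is $C^2$.

Let $\psi_1$ be the first coordinate of $\psi$, and choose $w_0\in W$ at which $\nabla^2\psi_1$ has maximal rank. Choose $\theta_1\in U$ with $\varphi(\theta_1)=(w_0,\psi(w_0))$. Define
$$q(w)=\pm\big(\psi_1(w_0+w)-\psi_1(w_0)-\langle\nabla\psi_1(w_0),w\rangle\big),\qquad g=\pm\big(-\nabla\psi_1(w_0),\,e_1\big).$$
Since $\rho\le2M-1$, the common sign can be chosen so that $\nabla^2q(0)$ has at most $M-1$ negative eigenvalues.

Take $\kappa$ and $\Pi_-$ from Lemma 3.2. Consider the instance (1) in which $\mathcal R(\Pi)$ contains $g$ and $\mathcal R(\Pi_-)\times\{0\}$, and $\delta^\star=\varphi(\theta_1)-g/(2\kappa)$. For $\theta$ near $\theta_1$, let $\Delta=\varphi(\theta)-\varphi(\theta_1)$, and let $w$ be its first $\rho$ coordinates. Then $\langle g,\Delta\rangle=q(w)$, so
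$$\hat L(\varphi(\theta))-\hat L(\varphi(\theta_1))=\frac{q(w)}{2\kappa}+\frac12\|\Pi\Delta\|_F^2\ge\frac{q(w)+\kappa\|\Pi_-w\|^2}{2\kappa}\ge0 .$$
Thus $\theta_1$ is a local minimum. It is spurious because $\nabla\hat L(\varphi(\theta_1))=g/(2\kappa)\ne0$. ∎

**Illustration of Theorem 3.1.** For $M=1$, the adapter is the complex curve $z\mapsto(z,z^2,\dots,z^d)$. Every nonzero real linear functional restricts to a nonconstant harmonic function, which has no local minimum. However, $\operatorname{Re}z^3$ has an SOSP at $0$. The next section shows that removing such points requires more parameters.

## 4. Weight tying eliminates spurious SOSPs

In this section, we consider the property that Jang et al. prove for perturbed LoRA: every SOSP is globally optimal. Let $p^\star$ be the least number of parameters of an adapter with no spurious SOSP on any instance. If $2M\ge D$, Theorem 3.1 and the identity map give $p^\star=D$.

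**Theorem 4.1.** *If $2M\le D$, then*
$$\max\Big\{2M,\ M+\sqrt{2(D-M)}-\tfrac52\Big\}\ \le\ p^\star\ \le\ 2M+\big\lceil\sqrt{2D}\,\big\rceil .$$
*The upper bound is achieved by an explicit quadratic adapter, which reaches the minimum of $\hat L$ whenever that minimum exists.*

As $D\to\infty$, the ratio of the two bounds is at most $3/2+o(1)$. It tends to $1$ when $M/\sqrt D$ tends to $0$ or to $\infty$. For square matrices, the optimal order is also achieved by tying the weights of LoRA.

**Proposition 4.2.** *For $x\in\mathbb R^{m+M-1}$ and $y\in\mathbb R^{n+M-1}$, with all indices starting at $0$, let*
$$\varphi(x,y)_{ij}=\sum_{l=0}^{M-1}(-1)^l\binom{M-1}{l}\,x_{i+M-1-l}\;y_{j+l}.$$
*This adapter has $m+n+2M-2$ parameters and no spurious SOSP on any instance. It reaches the minimum of $\hat L$ whenever that minimum exists.*

This is LoRA of rank $M$ in which one factor is a Toeplitz matrix and the other is a Hankel matrix with rescaled columns. It costs as much as rank-one LoRA, plus two parameters for each additional output.

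For example, take one $768\times768$ matrix with $K=2$ and $N=32$. The rank $11$ required by Jang et al. uses $16{,}896$ parameters. Proposition 4.2 uses $1{,}662$, and Theorem 4.1 gives $1{,}148\le p^\star\le1{,}215$.

### 4.1 Proofs

Both bounds come from counting the negative eigenvalues of $H_g$. The first lemma shows that $M$ of them suffice. We include weight decay for later use, and write
$$F_\lambda(\theta)=\hat L(\varphi(\theta))+\tfrac\lambda2\|\theta\|^2,\qquad\lambda\ge0 .$$

**Lemma 4.3.** *Let $\varphi$ be quadratic, and suppose that for some $\gamma>0$,*
$$\mu_M(H_g)\le-\gamma\|g\|_{\rm op}\qquad\text{for all }g\in\mathbb R^{m\times n}. \tag{3}$$
*Then $\varphi$ has escape rate $\gamma$. On every instance, every SOSP $\theta$ of $F_\lambda$ satisfies*
$$F_\lambda(\theta)\le\hat L(\delta)+\frac\lambda\gamma\|\delta\|_*\qquad\text{for all }\delta. \tag{4}$$
*If $\hat L$ has a minimizer, then some $\varphi(\theta)$ is a minimizer.*

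*Proof.* Let $\theta$ be stationary for $F_\lambda$, and let $g=\nabla\hat L(\varphi(\theta))$. Then $J^\top g=H_g\theta=-\lambda\theta$.

Suppose $\gamma\|g\|_{\rm op}>\lambda$. Let $E$ be spanned by orthonormal eigenvectors for the $M$ smallest eigenvalues of $H_g$. These eigenvalues are below $-\lambda$, so $E\perp\theta$. Hence $\langle g,Je\rangle=0$ for all $e\in E$. Writing $g=\mathcal A^\top z$ with $z\ne0$, we see that $\mathcal AJ$ maps $E$ into $z^\perp$, which has dimension $M-1$. So some unit vector $e\in E$ has $\mathcal AJe=0$, and (2) gives
$$e^\top\nabla^2F_\lambda(\theta)\,e\le\lambda-\gamma\|g\|_{\rm op}<0 .$$
For $\lambda=0$, this is the claimed escape rate.

It follows that every SOSP has $\|g\|_{\rm op}\le\lambda/\gamma$. Since $\langle g,\varphi(\theta)\rangle=-\frac\lambda2\|\theta\|^2$, convexity gives
$$\hat L(\delta)\ge\hat L(\varphi(\theta))+\langle g,\delta-\varphi(\theta)\rangle\ge F_\lambda(\theta)-\frac\lambda\gamma\|\delta\|_* .$$

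Finally, let $\delta^\star$ minimize $\hat L$. For $\lambda>0$, the coercive function $F_\lambda$ has a minimizer $\theta_\lambda$. By (4), $\|\theta_\lambda\|^2\le2\|\delta^\star\|_*/\gamma$, and $\hat L(\varphi(\theta_\lambda))\to\hat L(\delta^\star)$ as $\lambda\to0$. Any limit point of $\theta_\lambda$ proves the last claim. ∎

The next lemma is a converse, and it applies to every adapter.

**Lemma 4.4.** *Let $\theta_0$ be a point at which $J$ has maximal rank, and let $\mathcal V=\mathcal R(J)^\perp$ at that point. For every nonzero $g\in\mathcal V$, there are $t>0$ and an orthonormal instance such that $\theta_0$ is stationary, $\nabla\hat L(\varphi(\theta_0))=tg$, and*
$$\mu_1\big(\nabla^2(\hat L\circ\varphi)(\theta_0)\big)\ge t\min\{\mu_M(H_g),0\}.$$

*Proof.* We first show that $\ker J\subset\ker H_g$. Let $\rho=\operatorname{rank}J$, and choose $w_1,\dots,w_\rho$ so that the $b_i=Jw_i$ are orthonormal. For $z\in\ker J$ and $w\in\mathbb R^p$, as $s\to0$,
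$$[b_1,\dots,b_\rho,g]^\top\,J(\theta_0+sw)\,[w_1,\dots,w_\rho,z]=\begin{bmatrix}I+O(s)&O(s)\\O(s)&s\,w^\top H_gz+o(s)\end{bmatrix}.$$
This matrix is singular because $\rho$ is maximal. Its determinant is $s\,w^\top H_gz+o(s)$, so $H_gz=0$. Consequently $\mathcal R(H_g)\subset\mathcal R(J^\top)$.

Let $e_i$ be orthonormal eigenvectors for those of $\mu_1(H_g),\dots,\mu_{M-1}(H_g)$ that are negative, and write $e_i=J^\top a_i$. In (1), let $\mathcal R(\Pi)$ contain $g$ and all the $a_i$, and let $\delta^\star=\varphi(\theta_0)-tg$. The full gradient is then $tg$, and $J^\top g=0$. For small $t>0$, we have $\Pi\succeq t\sum_i|\mu_i|a_ia_i^\top$. Hence
$$\nabla^2(\hat L\circ\varphi)(\theta_0)=J^\top\Pi J+tH_g\succeq t\Big(H_g+\sum_i|\mu_i|e_ie_i^\top\Big)\succeq t\min\{\mu_M(H_g),0\}\,I .\qquad∎$$

It remains to find large linear spaces of matrices with many negative eigenvalues. We identify a real polynomial $Q(s,t)=\sum_{i,j}Q_{ij}s^it^j$ with its coefficient matrix.

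**Lemma 4.5.** *If $Q\ne0$ is divisible by $(s-t)^k$, then $\operatorname{rank}Q\ge k+1$. If in addition $Q$ is symmetric and $k=2M$, then $Q$ has at least $M$ negative eigenvalues.*

*Proof.* Write $Q=(s-t)^{k'}Q_0$ with $k'\ge k$ maximal, and choose $\tau\in\mathbb R$ with $Q_0(\tau,\tau)\ne0$. For $0\le i,j\le k'$, let $T_{ij}$ be the coefficient of $(s-\tau)^i(t-\tau)^j$ in $Q$. Then $T=S^\top QS'$ for some matrices $S,S'$, with $S=S'$ in the symmetric case.

We have $T_{ij}=0$ for $i+j<k'$, and $T_{i,k'-i}=\pm\binom{k'}iQ_0(\tau,\tau)\ne0$. Thus $T$ is invertible, which proves the rank bound.

In the symmetric case, the leading $M\times M$ block of $T$ vanishes. The positive eigenspace of $T$ meets the corresponding coordinate subspace only in $0$, so it has codimension at least $M$. Since $T$ is invertible, it has at least $M$ negative eigenvalues, and therefore so does $Q$. ∎

*Proof of Proposition 4.2.* The matrix $B_g$ is the coefficient matrix of $(s-t)^{M-1}\sum_{i,j}g_{ij}s^it^j$. By Lemma 4.5, it has rank at least $M$ when $g\ne0$, so $\mu_M(H_g)<0$. By continuity and compactness of the unit sphere, (3) holds for some $\gamma>0$. Apply Lemma 4.3. ∎

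*Proof of Theorem 4.1.* For the upper bound, let $d=\lceil\sqrt{2D}\rceil$. Symmetric polynomials of degree less than $d$ in each variable form a space of dimension $d(d+1)/2\ge D$. Fix a linear injection $g\mapsto Q_g$ into this space. Let $H_g$ be the coefficient matrix of $(s-t)^{2M}Q_g(s,t)$, which is symmetric of size $d+2M$. The identity $\langle g,\varphi(\theta)\rangle=\frac12\theta^\top H_g\theta$ defines a quadratic adapter. Lemma 4.5 and compactness give (3), so Lemma 4.3 applies.

For the lower bound, consider an adapter with no spurious SOSP. Theorem 3.1 gives $p\ge2M$. The other bound is immediate if $p\ge D$, so assume $p<D$ and put $k=p-M$.

By Lemma 4.4, $H_g$ has at least $M$ negative eigenvalues for every nonzero $g\in\mathcal V$. Its leading principal submatrix of size $k+1=p-M+1$ therefore has a negative eigenvalue. The linear map sending $g\in\mathcal V$ to this submatrix is thus injective, and its range does not contain the identity. Hence
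$$D-M-k\le\dim\mathcal V\le\frac{(k+1)(k+2)}2-1 .$$
This gives $2(D-M)\le k^2+5k\le(k+\frac52)^2$. ∎

**Comparison with untied LoRA.** No sharper analysis of LoRA itself can give these counts. If the loss observes a $k\times k$ block with $k=\min\{\lfloor\sqrt M\rfloor,m,n\}$ and the target is the identity, then rank $k$ is needed just to fit the data.

Without a perturbation, LoRA even needs $r\ge\min\{M,m,n\}$ to exclude spurious SOSPs. For smaller $r$, let both factors be $I_r$ padded with zero rows, and let $g$ be the matrix unit in the last row and column. At this point $J$ has maximal rank, $g\in\mathcal V$, and $H_g$ has only $r<M$ negative eigenvalues. Lemma 4.4 then produces a spurious SOSP.

## 5. Small adapters have flat saddles

In Section 4, the constant $\gamma$ came from compactness. In this section, we show that it is necessarily small for every adapter with $p\ll\sqrt{DM}$, and we give matching constructions.

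**Theorem 5.1.** *There are absolute constants $c\in(0,1]$ and $C$ such that the following hold.*

*(a) If a normalized adapter with $p\le D/2$ parameters has escape rate $\gamma$, then*
$$\gamma\le\sqrt2\,\min\Big\{1,\frac p{\sqrt{DM}}\Big\}.$$

*(b) There is a normalized bilinear adapter with at most $C(m+n)\sqrt M$ parameters that satisfies (3) with $\gamma=c$.*

*(c) Let $m=n$ and $p\ge C\big(n+M+n^2\log(2n)/M\big)$. There is a normalized bilinear adapter with at most $p$ parameters that satisfies (3) with*
$$\gamma=c\,\min\Big\{1,\frac p{\sqrt{DM}}\Big\}.$$

For $m=n$, parts (a) and (b) show that escape rate $c$ costs $\Theta(n\sqrt M)$ parameters, for every $M\le D$. If $M\ge n\log(2n)$, parts (a) and (c) determine the best escape rate up to a constant for all $4CM\le p\le D/2$.

Part (a) gives a worst-case version, for all adapters, of the flatness that Jang et al. hypothesized for small ranks. An arbitrarily small perturbation of the loss does not remove it. Such a perturbation may destroy exact stationarity, but it changes the gradient and Hessian at the bad point by arbitrarily little.

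Since $\|\varphi(\theta)\|_F\le\frac12\|\theta\|^2$ for a normalized bilinear adapter, Lemma 4.3 yields the following.

**Corollary 5.2.** *For the adapter of Theorem 5.1(b), every instance and every $\lambda\ge0$, each SOSP $\theta$ of $F_\lambda$ satisfies*
$$\hat L(\varphi(\theta))+\lambda\|\varphi(\theta)\|_F\le\inf_\delta\Big\{\hat L(\delta)+\frac\lambda c\|\delta\|_*\Big\}.$$

To be precise, for $\lambda>0$ this is a comparison up to a constant factor in the penalty. We do not claim that $\varphi(\theta)$ minimizes the nuclear-norm regularized loss.

### 5.1 Proofs

*Proof of Theorem 5.1(a).* Take $\theta_0$ and $\mathcal V$ from Lemma 4.4, and let $\Pi_{\mathcal V}$ project onto $\mathcal V$. For each of the $D$ matrix units $E_\alpha$, put
$$g_\alpha=\Pi_{\mathcal V}E_\alpha,\qquad \nu_\alpha=\|g_\alpha\|_F^2=\langle g_\alpha,E_\alpha\rangle\le\|g_\alpha\|_{\rm op}.$$
Then $\sum_\alpha\nu_\alpha=\dim\mathcal V\ge D/2$.

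Whenever $g_\alpha\ne0$, apply Lemma 4.4 to $g_\alpha$ and to $-g_\alpha$. The escape rate forces $H_{g_\alpha}$ to have $M$ eigenvalues at most $-\gamma\nu_\alpha$ and $M$ eigenvalues at least $\gamma\nu_\alpha$. By Cauchy–Schwarz,
$$\sum_\alpha\|H_{g_\alpha}\|_F^2\ge2M\gamma^2\sum_\alpha\nu_\alpha^2\ge\frac{\gamma^2DM}2 .$$
On the other hand, normalization gives
$$\sum_\alpha\|H_{g_\alpha}\|_F^2=\sum_{a,b=1}^p\big\|\Pi_{\mathcal V}\,\partial_a\partial_b\varphi(\theta_0)\big\|_F^2\le p^2 .$$
Thus $\gamma\le\sqrt2\,p/\sqrt{DM}$. Finally, some $\nu_\alpha$ is at least $1/2$, and $\gamma\nu_\alpha\le\|H_{g_\alpha}\|_{\rm op}\le\|g_\alpha\|_F=\sqrt{\nu_\alpha}$. Hence $\gamma\le\sqrt2$. ∎

We use two constructions for the upper bounds. The first handles $M\lesssim n$. It has frozen matrices $Z_1,\dots,Z_k\in\mathbb R^{n\times n}$ and trainable vectors $x_1,\dots,x_k,y_1,\dots,y_k\in\mathbb R^n$:
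$$\varphi(x,y)=\sum_{a,b=1}^k\big(Z_b^\top x_a\big)\big(Z_a^\top y_b\big)^\top . \tag{5}$$
This adapter has as many parameters as LoRA of rank $k$. For LoRA, $B_g$ holds $k$ copies of $g$, in its diagonal blocks. For (5), each of the $k^2$ blocks of $B_g$ holds a transformed copy $Z_bgZ_a^\top$. This is why $k\asymp\sqrt M$ can produce $M$ large singular values.

**Lemma 5.3.** *Let $\beta=144$, and suppose $25(1+\beta)^2\sqrt M\le k\le\sqrt n$. There are $Z_1,\dots,Z_k$ such that (5) satisfies, for all $x,y,g$,*
$$\|\varphi(x,y)\|_F\le(1+\beta)\|x\|\|y\|,\qquad\sigma_M(B_g)\ge\frac{\|g\|_{\rm op}}{4(1+\beta)} .$$

The second construction is NOLA of rank $4M$.

**Lemma 5.4.** *There is an absolute constant $C_0$ with the following property. If $s\ge C_0(n+M+n^2\log(2n)/M)$, then there are $U_1,\dots,U_s,V_1,\dots,V_s\in\mathbb R^{n\times4M}$ such that $\varphi(x,y)=\big(\sum_ix_iU_i\big)\big(\sum_jy_jV_j\big)^\top$ satisfies, for all $x,y,g$,*
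$$\|\varphi(x,y)\|_F\le\Big(72+\frac{8n\sqrt M}s\Big)\|x\|\|y\|,\qquad\sigma_M(B_g)\ge\frac{\|g\|_{\rm op}}{32}.$$

These lemmas are proved in Appendix B. Randomness is used only to show that the frozen matrices exist. One choice then works for all instances.

*Proof of Theorem 5.1(b) and (c).* For (c), apply Lemma 5.4 with $s=\lfloor p/2\rfloor$, and divide the adapter by $72+8n\sqrt M/s$.

For (b), padding reduces the claim to $m=n$. Let $k=\lceil25\cdot145^2\sqrt M\rceil$. If $k^2\le n$, divide the adapter of Lemma 5.3 by $145$. It has $2kn$ parameters and satisfies (3) with $\gamma=1/(4\cdot145^2)$.

If $k^2>n$, then $n=O(M)$, so $n^2\log(2n)/M=O(n\log(2n))=O(n\sqrt M)$. Also $M\le n\sqrt M$, because $M\le n^2$. Part (c) therefore applies with $p$ equal to a constant multiple of $n\sqrt M$. Enlarging $C$ completes the proof. ∎

## 6. The optimal adapter generalizes well

In this section, we recover the generalization bound of Jang et al. (2024, Theorem 5.1) up to a constant factor, with the same order of parameters and no perturbation. Assume the data are i.i.d., and let $L=\mathbb E\hat L$ be the population risk.

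**Theorem 6.1.** *Let $\ell$ be the cross-entropy loss, and suppose $\|\mathbf G^{(j)}(X)\|_F\le R$ almost surely for each $j$, where $R>0$. Suppose $L$ has a minimizer $\delta_{\rm true}\ne0$. For $\eta\in(0,1)$, set*
$$\varepsilon=\frac{2\sqrt KR}{\sqrt N}\Big(2+\sqrt{\log\tfrac1\eta}\Big),\qquad\lambda=2\varepsilon .$$
*Let $\varphi$ be the adapter of Theorem 5.1(b). With probability at least $1-\eta$, every SOSP $\theta$ of $F_\lambda$ satisfies*
$$L(\varphi(\theta))-L(\delta_{\rm true})\le\frac{7\varepsilon}c\|\delta_{\rm true}\|_*,\qquad\|\varphi(\theta)\|_F\le\frac7{2c}\|\delta_{\rm true}\|_* .$$

The second inequality says that the learned update is small whenever the ideal update is small, which is the premise of the NTK regime. The proof is in Appendix C.

## 7. Conclusion

We determined how many trainable parameters a smooth adapter needs for three landscape guarantees in the NTK regime. For a square matrix and $2KN\le n^2$, excluding spurious local minima takes exactly $2KN$ parameters, excluding spurious SOSPs takes $\Theta(n+KN)$, and a constant escape rate takes $\Theta(n\sqrt{KN})$.

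These results are worst-case over Jacobians, and they count trainable parameters only. The constants in Section 5 are large, and we have not tested the adapters experimentally. Three questions remain open: the leading constant of $p^\star$ when $M\asymp\sqrt D$, the best escape rate below $n\sqrt M$ parameters outside the range of Theorem 5.1(c), and the gap between $\sqrt{mnM}$ and $(m+n)\sqrt M$ for very rectangular matrices.

## A. Omitted proof of Lemma 3.2

Write $w=(x,y)$, with $x$ in the range and $y$ in the kernel of $\nabla^2q(0)$. Either space may be trivial. Near $0$, the block $q_{xx}$ is invertible, so the rank hypothesis forces
$$q_{yy}-q_{yx}q_{xx}^{-1}q_{xy}=0 .$$

By the implicit function theorem, on a product of small balls there is a $C^1$ function $x(\xi,y)$ with $x(0,0)=0$ and $\nabla_xq(x(\xi,y),y)=\xi$. It satisfies $\partial_yx=-q_{xx}^{-1}q_{xy}$. Define the partial Legendre transform
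$$q^*(\xi,y)=q(x(\xi,y),y)-\langle\xi,x(\xi,y)\rangle .$$
Then $\nabla_\xi q^*=-x(\xi,y)$ and $\nabla_yq^*=(\nabla_yq)(x(\xi,y),y)$. Differentiating the second identity in $y$ gives the Schur complement above, which is zero. So $q^*$ is affine in $y$ for each $\xi$. Taking difference quotients in $\xi$ shows that $x(\xi,y)$ is also affine in $y$.

Since $q_{xy}(0)=0$, we have $\partial_yx(0,0)=0$, and hence $x(0,y)=0$. Thus $\nabla_xq(0,y)=0$. Moreover, $q(0,y)=q^*(0,y)$ is affine with zero value and gradient at $y=0$, so it vanishes.

Choose $\kappa>0$ so that $q_{xx}+2\kappa\Pi_-$ is positive definite near $0$. For each small $y$, the function $x\mapsto q(x,y)+\kappa\|\Pi_-x\|^2$ is convex on a fixed small ball. Its value and gradient vanish at $x=0$, so it is non-negative there. ∎

## B. Omitted proofs of Lemmas 5.3 and 5.4

We use the following standard facts (see Vershynin, 2012). In (G2) and (G3), $\Gamma$ is an $a\times b$ matrix with independent $N(0,1/s)$ entries.

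- **(G1)** The unit sphere of a $d$-dimensional normed space has an $\epsilon$-net of size at most $(1+2/\epsilon)^d$.
- **(G2)** $\mathbb E\sigma_1(\Gamma)\le(\sqrt a+\sqrt b)/\sqrt s$. If $a\ge b$, then $\mathbb E\sigma_b(\Gamma)\ge(\sqrt a-\sqrt b)/\sqrt s$.
- **(G3)** If $f$ is $1$-Lipschitz in the Frobenius norm, each of the events $\pm(f(\Gamma)-\mathbb Ef(\Gamma))\ge t$ has probability at most $e^{-st^2/2}$.

### B.1 Proof of Lemma 5.3

**Step 1: choice of the frozen matrices.** We show that the $Z_b$ can be chosen so that
$$\sum_{b,b'=1}^k\big(\langle Z_bx,Z_{b'}x'\rangle-\mathbf 1_{b=b'}\langle x,x'\rangle\big)^2\le\beta^2\|x\|^2\|x'\|^2\qquad\text{for all }x,x'\in\mathbb R^n, \tag{6}$$
and so that the same inequality holds for the family $(Z_b^\top)$.

Take independent $N(0,1/n)$ entries. Inequality (6) says that the trilinear form
$$S(A,x,x')=\sum_{b,b'}A_{bb'}\big(\langle Z_bx,Z_{b'}x'\rangle-\mathbf 1_{b=b'}\langle x,x'\rangle\big)$$
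is at most $\beta$ whenever $\|A\|_F=\|x\|=\|x'\|=1$. For one such triple,
$$nS=\sum_{i=1}^n\big(\xi_i^\top W\xi_i-\operatorname{tr}W\big).$$
Here the $\xi_i\in\mathbb R^{kn}$ are independent standard Gaussian vectors, and $W$ is the symmetric part of $A\otimes xx'^\top$, so $\|W\|_F\le1$.

A standard Gaussian scalar $\xi$ satisfies $\mathbb Ee^{t(\xi^2-1)}\le e^{2t^2}$ for $|t|\le1/4$. Diagonalizing $W$ gives $\mathbb Ee^{nS/4}\le e^{n/8}$, and hence $\Pr(S>36)\le e^{n/8-9n}$.

Take a $\frac14$-net of each of the three spheres. Since $k^2\le n$, there are at most $9^{3n}$ triples. So $S\le36$ on all of them, except with probability at most $e^{-2n}<1/2$. On this event, trilinearity gives $\sup S\le36+\frac34\sup S$, that is, $\sup S\le144$. The transposed family has the same distribution, so both families satisfy (6) with positive probability.

**Step 2: the Frobenius bound.** Let $\|x\|=\|y\|=1$. We have
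$$\|\varphi(x,y)\|_F^2=\sum_{a,a',b,b'}\langle Z_b^\top x_a,Z_{b'}^\top x_{a'}\rangle\,\langle Z_a^\top y_b,Z_{a'}^\top y_{b'}\rangle .$$
Write the two factors as $\mathbf 1_{b=b'}\langle x_a,x_{a'}\rangle+E_{aa'bb'}$ and $\mathbf 1_{a=a'}\langle y_b,y_{b'}\rangle+E'_{aa'bb'}$. By (6) for the transposed family,
$$\sum_{b,b'}E_{aa'bb'}^2\le\beta^2\|x_a\|^2\|x_{a'}\|^2,\qquad\sum_{a,a'}(E'_{aa'bb'})^2\le\beta^2\|y_b\|^2\|y_{b'}\|^2 .$$
The product of the two main terms sums to $1$. By Cauchy–Schwarz, one cross term satisfies
$$\sum_{a,b,b'}E_{aabb'}\langle y_b,y_{b'}\rangle\le\sum_a\beta\|x_a\|^2\,\|y\|^2=\beta,$$
and the other is bounded in the same way. Finally, $\sum EE'\le\beta^2$. The total is at most $(1+\beta)^2$.

**Step 3: the singular value bound.** Let $\|g\|_{\rm op}=1=u^\top gv$, with $u,v$ unit vectors. We compress $B_g$ to a $k^2\times k^2$ matrix with large trace and small Frobenius norm.

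Let $X$ have columns $e_a\otimes Z_{b'}u$, indexed by $(a,b')$. Let $Y$ have columns $e_b\otimes Z_{a'}v$, indexed by $(a',b)$. By (6), $\|X\|_{\rm op}^2$ and $\|Y\|_{\rm op}^2$ are at most $1+\beta$. The $(a,b)$ block of $B_g$ is $Z_bgZ_a^\top$, so $T=X^\top B_gY$ has entries
$$T_{(a,b'),(a',b)}=(Z_b^\top Z_{b'}u)^\top g\,(Z_a^\top Z_{a'}v).$$

Write $Z_b^\top Z_{b'}u=\mathbf 1_{b=b'}u+u_{bb'}$ and $Z_a^\top Z_{a'}v=\mathbf 1_{a=a'}v+v_{aa'}$. By (6), the $n\times k^2$ matrices $U=[u_{bb'}]$ and $V=[v_{aa'}]$ have operator norm at most $\beta$. Expanding,
$$T_{(a,b'),(a',b)}=\mathbf 1_{a=a'}\mathbf 1_{b=b'}+\mathbf 1_{b=b'}\,u^\top gv_{aa'}+\mathbf 1_{a=a'}\,u_{bb'}^\top gv+u_{bb'}^\top gv_{aa'} .$$
The first term is the identity, which has Frobenius norm $k$. The next two have Frobenius norm at most $\beta\sqrt k$ each. The last is a rearrangement of the entries of the $k^2\times k^2$ matrix $U^\top gV$, so its Frobenius norm is at most $\beta^2k$. Hence
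$$\|T\|_F\le(1+\beta)^2k .$$

The vectors $\sum_bu_{bb}$ and $\sum_av_{aa}$ have norm at most $\beta\sqrt k$. Since $k\ge25\beta^2$,
$$\operatorname{tr}T\ge k^2-2\beta k^{3/2}-\beta^2k\ge k^2/2 .$$
Separating the $M$ largest singular values from the rest gives
$$\frac{k^2}2\le\|T\|_*\le\sqrt M\,\|T\|_F+k^2\sigma_M(T)\le\frac{k^2}{25}+k^2\sigma_M(T).$$
Therefore $\frac14\le\sigma_M(T)\le(1+\beta)\,\sigma_M(B_g)$. ∎

### B.2 Proof of Lemma 5.4

Let all entries of the $U_i$ and $V_j$ be independent $N(0,1/s)$. We take $C_0\ge16$, so that $s\ge n$ and $s\ge16M$.

**Step 1: the Frobenius bound.** For fixed unit vectors $x,y$, the factors $\mathbf u=\sum_ix_iU_i$ and $\mathbf v=\sum_jy_jV_j$ are independent, with independent $N(0,1/s)$ entries. By (G2) and (G3), applied conditionally on $\mathbf v$ for the third inequality,
$$\|\mathbf v\|_{\rm op}\le5,\qquad\|\mathbf v\|_F\le\sqrt{4nM/s}+3,\qquad\|\mathbf u\mathbf v^\top\|_F\le\sqrt{n/s}\,\|\mathbf v\|_F+3\|\mathbf v\|_{\rm op},$$
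except with probability at most $3e^{-9s/2}$. Together these give $\|\varphi(x,y)\|_F\le2n\sqrt M/s+18$.

Take $\frac12$-nets for $x$ and $y$. The bound holds on all of the at most $25^s$ pairs, except with probability at most $3\cdot25^se^{-9s/2}<1/2$. Passing from each net to its sphere costs a factor $2$, which proves the first inequality of the lemma. Since $s\ge\sqrt{nM}$, on this event we also have
$$\|B_g\|_{\rm op}\le80\sqrt n\,\|g\|_F\le80n\,\|g\|_{\rm op}\qquad\text{for all }g. \tag{7}$$

**Step 2: a small-ball estimate.** Let $\Gamma$ be an $s\times2j$ matrix with independent $N(0,1/s)$ entries, where $s\ge8j$. Then
$$\Pr\big(\sigma_j(\Gamma)\le\tfrac14\big)\le e^{-sj/32}. \tag{8}$$
Indeed, $f(\Gamma)=(\sum_{i>j}\sigma_i(\Gamma)^2)^{1/2}$ is the distance to the matrices of rank at most $j$, so it is $1$-Lipschitz. By (G2), $\mathbb Ef\ge\sqrt j/2$. The event in (8) implies $f\le\sqrt j/4$, and (G3) applies.

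**Step 3: one fixed gradient.** Fix $g$ with $\|g\|_{\rm op}=1$, and let $v$ be a top right singular vector. We have $(B_g)_{ij}=\langle U_i,gV_j\rangle$. Conditionally on the $V_j$, the rows of $B_g$ are independent $N(0,\Sigma/s)$ vectors, where $\Sigma_{jj'}=\langle gV_j,gV_{j'}\rangle$.

Since $g^\top g\succeq vv^\top$, we have $\Sigma\succeq\Gamma\Gamma^\top$, where $\Gamma$ is the $s\times4M$ Gaussian matrix with rows $v^\top V_j$. By (8), except with probability at most $e^{-sM/16}$, the matrix $\Sigma$ has $2M$ eigenvalues of at least $1/16$.

Collect these eigenvalues in a diagonal matrix $\Lambda$, and corresponding orthonormal eigenvectors in a matrix $O$. Then $B_gO=\Gamma'\Lambda^{1/2}$, where $\Gamma'$ is conditionally an $s\times2M$ matrix with independent $N(0,1/s)$ entries. So $\sigma_M(B_g)\ge\sigma_M(\Gamma')/4$, and a second use of (8) gives
$$\Pr\big(\sigma_M(B_g)<\tfrac1{16}\big)\le2e^{-sM/32}.$$

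**Step 4: all gradients.** Take a $\frac1{2560n}$-net of the unit sphere of the operator norm. It has at most $(1+5120n)^{n^2}$ points. Since $sM\ge C_0n^2\log(2n)$, for large $C_0$ we have $\sigma_M(B_g)\ge1/16$ on the whole net, except with probability less than $1/2$.

With positive probability, this event and the event of Step 1 both occur. By (7) and Weyl's inequality, we then have $\sigma_M(B_g)\ge\frac1{16}-\frac1{32}$ on the whole sphere. ∎

## C. Generalization guarantee

The argument follows Appendix C of Jang et al. (2024), with a Frobenius ball in place of a nuclear-norm ball. We use the vector-contraction inequality of Maurer (2016, Corollary 4). If $\ell_1,\dots,\ell_N\colon\mathbb R^K\to\mathbb R$ are $G$-Lipschitz, $a$ ranges over a class of $\mathbb R^K$-valued functions, and $\epsilon_i,\epsilon_{ij}$ are independent uniform signs, then
$$\mathbb E\sup_a\sum_i\epsilon_i\,\ell_i(a(X_i))\le\sqrt2\,G\;\mathbb E\sup_a\sum_{i,j}\epsilon_{ij}\,a_j(X_i).$$

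*Proof of Theorem 6.1.* Let $b=\|\delta_{\rm true}\|_*/c$, so that $b\ge\|\delta_{\rm true}\|_F$, and let $B=5b$. Define
$$\Xi=\sup_{\|\delta-\delta_{\rm true}\|_F\le B}\big[L(\delta)-L(\delta_{\rm true})-\hat L(\delta)+\hat L(\delta_{\rm true})\big].$$
Cross-entropy is $\sqrt2$-Lipschitz in the logits. Symmetrization and vector contraction give
$$\mathbb E\,\Xi\le\frac{4B}N\,\mathbb E\Big\|\sum_{i,j}\epsilon_{ij}\mathbf G^{(j)}(X_i)\Big\|_F\le4BR\sqrt{K/N}.$$
Replacing one data point changes $\Xi$ by at most $2\sqrt{2K}RB/N$. By McDiarmid's inequality, $\Xi\le B\varepsilon$ with probability at least $1-\eta$. We work on this event.

Let $\theta$ be an SOSP of $F_\lambda$. The convex function $\hat L(\delta)+\lambda\|\delta\|_F$ is at most $\hat L(\delta_{\rm true})+\lambda b$ at $\delta_{\rm true}$. By Corollary 5.2, the same bound holds at $\varphi(\theta)$, and hence on the segment between them. So every point $\delta$ of this segment within distance $B$ of $\delta_{\rm true}$ satisfies
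$$0\le L(\delta)-L(\delta_{\rm true})\le\lambda b-\lambda\|\delta\|_F+5b\varepsilon=7b\varepsilon-2\varepsilon\|\delta\|_F . \tag{9}$$
Such a point has $\|\delta\|_F\le3.5b$, and therefore $\|\delta-\delta_{\rm true}\|_F\le4.5b<B$. The segment thus never reaches the boundary of the ball. So (9) holds at $\delta=\varphi(\theta)$, which proves both inequalities. ∎
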